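\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Mo}{\mathcal{M}_\omega}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}

\title{The cost of forward steps for uniformly continuous monotone operators:
minimal norm solutions, Tikhonov curves and trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine how many evaluations of a monotone operator $A$ on a real Hilbert space a deterministic method needs in order to approximate three objects in norm: the minimal norm zero of $A$ under a convex error bound, the Tikhonov curve over a parameter range $[\e,2\e]$, and the trajectory of $\dot u+Au=0$ on a bounded interval. The operator may have any given concave modulus of continuity, and no resolvent is available. Our upper and lower bounds agree up to constants for the first two objects and up to a logarithm for the third. The lower bounds hold in infinite dimension, provided that the modulus is not too small compared with the other data. For $\nu$-H\"older operators and accuracy $\delta$, the minimal norm zero costs $\delta^{-2(1+2p-\nu)/(1+\nu)}$ evaluations under an error bound with exponent $p\ge1$, the curve costs $\delta^{-(3-\nu)/(1+\nu)}$, and the trajectory costs $\delta^{-\max\{1,\,2(1-\nu)/(1+\nu)\}}$. Thus, up to the logarithm, forward steps integrate monotone flows with order one exactly when $\nu\ge1/3$. As an application, the upper bound for trajectories extends, on bounded intervals, to the second order system with Tikhonov regularization of Csetnek and L\'aszl\'o.

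\section{Introduction}

This paper is concerned with the monotone equation
\begin{equation}\label{ME}\tag{ME}
Ax=0,
\end{equation}
where $A$ is a single valued, monotone and continuous operator defined on a real Hilbert space $\Hs$. When the solution set $S$ is nonempty, $x^*$ denotes its element of minimal norm. For $\e>0$ we write $x_\e$ for the zero of $A+\e\id$, and we call $\e\mapsto x_\e$ the Tikhonov curve.

Our starting point is the system of Csetnek and L\'aszl\'o \cite{CL},
\begin{equation}\label{DS}\tag{DS}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta t^q\frac{d}{dt}A(x(t))+\Big(1-\frac{\gamma}{t^s}\Big)A(x(t))+\e(t)x(t)=0,\qquad \e(t)=\frac{c}{t^{2q+s}}.
\end{equation}
Under conditions on the parameters, among them $q+s<1$, they obtain the tracking estimate
\begin{equation}\label{track}
\|x(t)-x_{\e(t)}\|=\mathcal O(t^{q+s-1})+\mathcal O(t^{-s/2}),
\end{equation}
and with it strong convergence to $x^*$. They emphasize that $A$ need not be cocoercive and that it enters through forward evaluations, with no resolvent or Yosida regularization.

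A rate in the variable $t$ does not say how much work is involved. Time can be rescaled, and for a non-Lipschitz operator there is no fixed step size that converts time into iterations. We therefore ask how many forward evaluations are needed to compute each kind of object in this result: the point $x^*$, the curve $x_\e$, and a trajectory.

Throughout, $\omega:[0,+\infty)\to[0,+\infty)$ is continuous, concave and nondecreasing, and vanishes only at $0$. We denote by $\Mo$ the set of monotone operators on $\Hs$ with
\[
\|Ax-Ay\|\le\omega(\|x-y\|)\quad\text{for all }x,y\in\Hs.
\]
Every uniformly continuous monotone operator belongs to some $\Mo$. A \emph{forward method} is a deterministic rule that chooses points one after another, receives the values of $A$ there, and then returns an output. It knows $\omega$ and the other parameters of the problem class. Its points need not lie in the span of earlier values. All our bounds are expressed through the function
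\begin{equation}\label{defn}
\nn(r,a)=\min\big\{n\in[1,+\infty):\ \omega(r/\sqrt n)\le a\sqrt n\big\},\qquad r,a>0.
\end{equation}
For $\omega(r)=Lr^\nu$ with $0<\nu\le1$, this equals $\max\{1,(Lr^\nu/a)^{2/(1+\nu)}\}$.

We now describe the earlier work, beginning with strong convergence. The Fast OGDA dynamics \cite{BCN} gives fast residual rates together with weak convergence. Tikhonov terms give strong convergence with residual $\mathcal O(1/t)$ \cite{BN}. They also allow the residual $o(1/t)$ for Lipschitz operators, with a discrete counterpart for cocoercive ones \cite{SAHM}. These results give no rate for the distance to $x^*$. Such a rate requires a further assumption, usually an error bound; see \cite{ZCXZ} for a related impossibility result. Under error bounds, upper estimates are known for Halpern iterations \cite{BGBS} and for hierarchical variational inequalities with Lipschitz operators \cite{DMSS}.

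A single point $x_\e$ solves a strongly monotone equation. For H\"older operators, extragradient and Mirror-Prox methods find it to accuracy $\delta$ with $\nn(\delta,\e\delta)$ evaluations, up to a logarithm \cite{Kor,Nem,SGDTA}. Lemma \ref{EG} below is this known argument, written for a general modulus. For a whole regularization path one often counts the subproblems that must be solved, as in \cite{GJL}. This leaves open whether their evaluations can be shared, as they can for linear operators. We show that in the worst case they cannot.

For the flow of a general maximally monotone operator, the implicit Euler scheme has order $1/2$ \cite{CrL,BS}. The order is $1$ for subdifferentials \cite{Rul}. For linear operators, rational approximations give better orders than $1/2$ \cite{BT,ER}. We obtain, with forward steps only and up to a logarithm, the order $\min\{1,\frac{1+\nu}{2(1-\nu)}\}$ for nonlinear $\nu$-H\"older operators.

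Several of our tools have precedents. The lower bounds use the resisting oracle of Nemirovski and Yudin \cite{NY} and, in one place, the quadrature argument of Kiefer \cite{Kie}. The integrator is composed of algebraically stable Runge--Kutta steps \cite{BB}, whose parameters are ordered in the spirit of \cite{LF}. Its analysis doubles the time variable, as in \cite{CE,NS}, and averages graph points as in the transportation formula of \cite{BSS}.

Our main results are as follows. In each of them the accuracy is $\delta$ up to an absolute factor. The lower bounds assume $\dim\Hs=\infty$ and the size condition stated.
\begin{itemize}
\item Suppose that $\|x^*\|\le R$ and that $\|Ax\|\ge\psi(\dist(x,S))$ for $\|x\|\le R$, with $\psi$ convex. Then $x^*$ costs
\[
\frac{R^2}{\delta^2}\,\nn\Big(\frac{\delta^2}{R},\psi\Big(\frac{\delta^2}{R}\Big)\Big)
\]
evaluations, up to constants. The size condition is $4\psi(4R)\le\omega(R)$ (Theorem \ref{thmmin}).
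\item If $\|x^*\|\le R$, the Tikhonov curve on $[\e,2\e]$ costs the \emph{product} $\frac R\delta\,\nn(\delta,\e\delta)$, up to constants. The size condition is $\e R\le\omega(R)$ (Theorem \ref{thmcurve}).
\item A trajectory of $\dot u+Au=0$ on $[0,T]$ with initial speed at most $V$ costs the \emph{sum} $\frac{VT}{\delta}+\nn(\delta,\delta/T)$, up to a logarithm. The size condition is $V\le\omega(VT)$ (Theorem \ref{thmflow}).
\item In Section \ref{secappl} we extend the last upper bound to \eqref{DS} on bounded intervals. We also show that, for Lipschitz operators, a discretization using $\mathcal O(t^{1+q})$ evaluations up to time $t$ cannot improve the exponent $q+s-1$ of \eqref{track} in the worst case.
\end{itemize}

\section{Complexity analysis for the minimal norm solution and the Tikhonov curve}

In this section and the next, $C$ denotes absolute positive constants, which may change from line to line.

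We first collect some elementary facts. By concavity, for all $d\ge0$ and $\rho>0$,
\begin{equation}\label{conc}
\frac{\omega(\rho)}{\rho}\min\{d,\rho\}\le\omega(d)\le\frac{\omega(\rho)}{\rho}\max\{d,\rho\}.
\end{equation}
In particular,
\begin{equation}\label{almostlip}
\omega(d)\le\frac{an}{r}\max\Big\{d,\frac r{\sqrt n}\Big\}\qquad\text{whenever }n\ge\nn(r,a).
\end{equation}
The function $\nn$ is nondecreasing in $r$ and nonincreasing in $a$. For $\lambda\ge1$, substitution in \eqref{defn} gives
\begin{equation}\label{scal}
\nn(\lambda r,\lambda a)\le\nn(r,a),\qquad \nn(\lambda r,a/\lambda)\le\lambda^2\,\nn(r,a).
\end{equation}
If $\omega(r)\ge a$, and in particular if $\nn(r,a)>1$, the inequality in \eqref{defn} is an equality at $n=\nn(r,a)$.

Suppose that $\|x^*\|\le R$. Monotonicity gives $\la x_\e,x_\e-x^*\ra\le0$ and $\la\e x_\e-\mu x_\mu,x_\e-x_\mu\ra\le0$. Moreover, $\la x^*,z-x^*\ra\ge0$ for $z\in S$. Hence
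\begin{equation}\label{tik}
\|x_\e\|\le R,\qquad \|x_\e-x_\mu\|\le R\,\frac{|\e-\mu|}{\e},\qquad
\|x_\e-x^*\|^2\le\la x^*,x^*-x_\e\ra\le R\dist(x_\e,S).
\end{equation}

\begin{lemma}\label{EG}
Let $F$ be a continuous, $\mu$-strongly monotone operator on a real Hilbert space, with zero $z^*$. Assume that $\|Fz-Fz'\|\le L\max\{\|z-z'\|,\rho\}$ for all $z,z'$, where $L\ge2\mu>0$ and $\rho>0$. Put
\[
p=z-\frac{Fz}{2L},\qquad \mathcal Tz=z-\frac{Fp}{2L},\qquad \theta=\frac{\mu}{2L},\qquad r=\frac{\rho}{2\sqrt\theta}\ge\rho .
\]
Then
\begin{equation}\label{egc}
\|\mathcal Tz-z^*\|^2\le(1-\theta)\|z-z^*\|^2+\theta r^2,\qquad \|p-z\|\le\tfrac12\max\{\|z-z^*\|,\rho\}.
\end{equation}
If $\|z-z^*\|\le D$, then $\lceil2\theta^{-1}\log(2+D/r)\rceil$ applications of $\mathcal T$ give a point within $2r$ of $z^*$.
\end{lemma}

\begin{proof}
We have $\|\mathcal Tz-p\|^2\le\frac14(\|z-p\|^2+\rho^2)$, and therefore
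\begin{align*}
\|\mathcal Tz-z^*\|^2&=\|z-z^*\|^2-\tfrac1L\la Fp,p-z^*\ra+\|\mathcal Tz-p\|^2-\|z-p\|^2\\
&\le\|z-z^*\|^2-2\theta\|p-z^*\|^2-\tfrac34\|z-p\|^2+\theta r^2.
\end{align*}
Since $\theta\le1/4$ and $\|z-z^*\|^2\le2\|p-z^*\|^2+2\|z-p\|^2$, the first inequality follows. The second follows from $Fz^*=0$. After $k$ steps the squared distance is at most $e^{-\theta k}D^2+r^2$.
\end{proof}

Let $A\in\Mo$ and $n=\nn(r,\e r)$. By \eqref{almostlip}, the lemma applies to $F=A+\e\id$ with $L=2\e n$ and $\rho=r/\sqrt n$. Thus, starting within distance $D$ of $x_\e$,
\begin{equation}\label{onepoint}
C\,\nn(r,\e r)\log(2+D/r)\ \text{ evaluations give a point within }2r\text{ of }x_\e .
\end{equation}

The high dimensional lower bounds are all built from one map, formed by the increments of running maxima. Fix $\rho>0$ and integers $m,b\ge1$. For a matrix $r\in\R^{m\times b}$ put $s_{j0}=0$ and
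\begin{equation}\label{runmax}
s_{jl}=\max_{i\le l}\,(r_{ji}-\tau)_+,\qquad \lambda_{jl}=s_{jl}-s_{j,l-1},
\end{equation}
where $\tau$ is the least nonnegative number for which $\sum_js_{jb}\le\rho$. Then $\lambda\ge0$ and $\sum_{j,l}\lambda_{jl}\le\rho$. The symbol $\Delta$ will denote the difference between the values of a quantity at two arguments.

\begin{lemma}\label{lemrun}
For any two matrices $r,r'$,
\begin{equation}\label{coco}
\la\Delta\lambda,\Delta r\ra\ge\frac12\|\Delta\lambda\|^2+\frac12\sum_j(\Delta s_{jb})^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $r_{jl}-s_{jl}\le\tau$, with equality if $\lambda_{jl}>0$. Also, $\sum\lambda_{jl}=\rho$ if $\tau>0$. Hence
\[
\la r-s,\lambda'-\lambda\ra\le\tau\Big(\sum\lambda'_{jl}-\sum\lambda_{jl}\Big)\le0 .
\]
Adding the same inequality with $r$ and $r'$ exchanged gives $\la\Delta\lambda,\Delta r\ra\ge\la\Delta\lambda,\Delta s\ra$. In each row we now use the identity $\sum_l(a_l-a_{l-1})a_l=\frac12\sum_l(a_l-a_{l-1})^2+\frac12a_b^2$, valid for $a_0=0$.
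\end{proof}

Given orthonormal vectors $e_0$ and $e_{jl}$, write $\xi=\la x,e_0\ra$ and $x_{jl}=\la x,e_{jl}\ra$. We apply \eqref{runmax} to
\begin{equation}\label{defr}
r_{jl}=\varphi_j(\xi)-x_{jl},
\end{equation}
where, for each $\xi$, at most one of the numbers $\varphi_j(\xi)$ is positive.

The vector $e_0$ is fixed in advance and the others are chosen while the method runs. At a query with $\varphi_j(\xi)>0$, we choose the first vector of row $j$ that is still free, if there is one. Each vector is taken orthogonal to all queries made so far, the current one included. At the end, the remaining vectors are taken orthogonal to all queries and to finitely many output points. We call these vectors \emph{hidden}.

At any query, the entry $r_{jl}$ of a vector that remains free equals $\varphi_j(\xi)$. This number is either nonpositive or equal to an earlier entry of the same row, so $\lambda_{jl}=0$. Consequently $\lambda$ and $\sum\lambda_{jl}e_{jl}$ do not depend on later choices. After $k$ evaluations, all but at most $k$ of the vectors $e_{jl}$ are hidden.

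\begin{theorem}\label{thmmin}
Let $\psi:[0,+\infty)\to[0,+\infty)$ be convex and strictly increasing, with $\psi(0)=0$. Consider the operators $A\in\Mo$ with $S\ne\emptyset$, $\|x^*\|\le R$ and
\begin{equation}\label{EB}
\|Ax\|\ge\psi(\dist(x,S))\quad\text{whenever }\|x\|\le R .
\end{equation}
For $0<\delta\le R$ put $\eta=\delta^2/R$ and $N=\frac{R^2}{\delta^2}\,\nn(\eta,\psi(\eta))$. Then the following statements hold.
\begin{itemize}
\item[(i)] There is a forward method which, for every such $A$, uses at most $CN$ evaluations and returns a point within $3\delta$ of $x^*$.
\item[(ii)] Assume that $\dim\Hs=\infty$ and $4\psi(4R)\le\omega(R)$. Every forward method with at most $N/36$ evaluations returns, for some such $A$, a point at distance at least $\delta/9$ from $x^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $n=\nn(\eta,\psi(\eta))$.

(i) Let $J$ be the largest integer with $4^J\eta\le R$. For $0\le j\le J$ set
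\[
\eta_j=4^{J-j}\eta,\qquad\delta_j=\sqrt{R\eta_j},\qquad\e_j=\psi(\eta_j)/R .
\]
Since $\|Ax_{\e_j}\|\le\e_jR=\psi(\eta_j)$, relations \eqref{EB} and \eqref{tik} give $\|x_{\e_j}-x^*\|\le\delta_j$.

We compute successively points $z_j$ within $2\delta_j$ of $x_{\e_j}$. The origin is within $2\delta_0$ of $x_{\e_0}$, and $z_{j-1}$ is within $7\delta_j$ of $x_{\e_j}$. By \eqref{onepoint}, \eqref{scal} and the inequality $\psi(\eta_j)\ge4^{J-j}\psi(\eta)$, stage $j$ costs at most
\[
C\,\nn(\delta_j,\e_j\delta_j)\le C\frac R{\eta_j}\,\nn(\eta_j,\psi(\eta_j))\le C\frac R{\eta_j}\,n .
\]
These numbers sum to at most $CN$, and $\|z_J-x^*\|\le3\delta$.

(ii) Put $\sigma=\min\{1,6/\sqrt n\}$ and $\rho=\sigma\eta/2$. We claim that
\begin{equation}\label{sig}
\sigma\,\omega(\rho)\ge6\psi(\eta).
\end{equation}
If $n>36$, this follows from $\omega(\rho)\ge\omega(\eta/\sqrt n)=\psi(\eta)\sqrt n$. Otherwise $\sigma=1$, and
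\[
\omega(\eta/2)\ge\frac{\eta}{2R}\,\omega(R)\ge\frac{2\eta}{R}\,\psi(4R)\ge8\psi(\eta).
\]

In \eqref{runmax} and \eqref{defr} take a single row, of length $b=2\lceil R/(\eta\sigma^2)\rceil$, and $\varphi(\xi)=\sigma(R/2-\xi)$. We omit the row index. Then $s_b=\min\{\rho,\max_l(r_l)_+\}$. Define
\[
Bx=-\sigma s_b\,e_0-\sum_l\lambda_le_l,\qquad Q=\{x:\ \xi\ge(R-\eta)/2,\ x_l\ge0\text{ for all }l\},
\]
\[
Ax=\frac{\omega(\rho)}{6\rho}\,Bx+\frac{\omega(R)}{8R}\,\Pi(x-P_Qx).
\]
Here $P_Q$ is the projection onto $Q$ and $\Pi$ is the projection onto the ball of radius $2R$ about the origin.

By \eqref{coco}, $\la\Delta B,\Delta x\ra=\la\Delta\lambda,\Delta r\ra\ge\frac12\|\Delta B\|^2$. Since also $\|Bx\|\le\sqrt2\rho$, the operator $B$ is monotone and $\|\Delta B\|\le3\min\{\|\Delta x\|,\rho\}$. The map $\Pi(\id-P_Q)$ is the gradient of the Moreau envelope of $2R\dist(\cdot,Q)$. It is therefore monotone, and its increments are at most $4\min\{\|\Delta x\|,R\}$. By \eqref{conc}, $A\in\Mo$.

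We next verify \eqref{EB}. Both terms of $Ax$ have nonpositive coordinates. Hence $\|Ax\|$ is at least the norm of each term, and $S=Q\cap\{x:r_l\le0\text{ for all }l\}$. Let $\|x\|\le R$ and put
\[
d_1=s_b/\sigma\le\eta/2,\qquad d_2=\dist(x,Q)\le2R .
\]
The projection $P_Q$ only increases coordinates, so $r_l(P_Qx)\le\min\{\rho,r_l(x)\}\le s_b$. Thus $P_Qx+d_1e_0\in S$, and $\dist(x,S)\le2\max\{d_1,d_2\}$. By \eqref{sig} and the convexity of $\psi$,
\[
\|Ax\|\ge\frac{\omega(\rho)}{6\rho}\,\sigma s_b\ge\frac{2d_1}{\eta}\psi(\eta)\ge\psi(2d_1),\qquad
\|Ax\|\ge\frac{\omega(R)}{8R}\,d_2\ge\frac{2d_2}{4R}\psi(4R)\ge\psi(2d_2).
\]
This proves \eqref{EB}.

The projection of the origin onto $\{x:r_l\le0\text{ for all }l\}$ has the coordinates
\[
x_l=\frac{\sigma R}{2(1+b\sigma^2)},\qquad \xi=\frac R2-\frac{R}{2(1+b\sigma^2)} .
\]
Since $2R/\eta\le b\sigma^2\le4R/\eta$, this point lies in $Q$ and therefore equals $x^*$. Moreover $\|x^*\|\le R/2$, because $\frac R2e_0\in S$.

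The vector $x-P_Qx$ has no component along any $e_l$ that is orthogonal to $x$. So the vectors $e_l$ can be chosen during the run, as described before the theorem. As $N/36\le b/2$, at least $b/2$ of them are hidden. The squared distance from the output to $x^*$ is then at least
\[
\frac b2\cdot\frac{\sigma^2R^2}{4(1+b\sigma^2)^2}\ge\frac{R^2}{18\,b\sigma^2}\ge\frac{\delta^2}{72}.\qedhere
\]
\end{proof}

For the remaining lower bounds we use the coordinate $\xi$ as a clock which activates one row at a time.

\begin{lemma}\label{lemclock}
Let $\e,D,\rho>0$ and $n\ge1$ satisfy $\e D\le\omega(D)$ and $\e n\rho\le\omega(\rho)$. Let $\bar\xi$ be the projection of $\xi$ onto $[0,D]$, and assume that the functions in \eqref{defr} satisfy $\sum_j|\Delta\varphi_j|\le|\Delta\bar\xi|/\sqrt n$. Then
\begin{equation}\label{clock}
Ax=\frac\e4\Big((\bar\xi-D)e_0-n\sum_{j,l}\lambda_{jl}e_{jl}\Big)
\end{equation}
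defines an operator in $\Mo$.
\end{lemma}

\begin{proof}
By \eqref{coco},
\[
\frac4\e\la\Delta A,\Delta x\ra=\Delta\bar\xi\,\Delta\xi+n\la\Delta\lambda,\Delta r\ra-n\sum_j\Delta s_{jb}\,\Delta\varphi_j
\ge(\Delta\bar\xi)^2-\frac n2\sum_j(\Delta\varphi_j)^2\ge0 .
\]
The Cauchy--Schwarz inequality gives $\la\Delta\lambda,\Delta r\ra\le\big(\|\Delta\lambda\|^2+\sum_j(\Delta s_{jb})^2\big)^{1/2}\|\Delta x\|$. Together with \eqref{coco} and $\|\lambda\|\le\rho$, this yields $\|\Delta\lambda\|\le2\min\{\|\Delta x\|,\rho\}$. By \eqref{conc},
\[
\|\Delta A\|\le\frac\e4\min\{\|\Delta x\|,D\}+\frac{\e n}2\min\{\|\Delta x\|,\rho\}\le\omega(\|\Delta x\|).\qedhere
\]
\end{proof}

\begin{theorem}\label{thmcurve}
Consider the operators $A\in\Mo$ with $S\ne\emptyset$ and $\|x^*\|\le R$. For $\e>0$ and $0<\delta\le R/25$ put $N=\frac R\delta\,\nn(\delta,\e\delta)$. The error of an output $(z_\mu)_{\e\le\mu\le2\e}$ is $\sup_\mu\|z_\mu-x_\mu\|$. Then the following statements hold.
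\begin{itemize}
\item[(i)] There is a forward method which, for every such $A$, uses at most $CN$ evaluations and has error at most $3\delta$.
\item[(ii)] Assume that $\dim\Hs=\infty$ and $\e R\le\omega(R)$. Every forward method with at most $N/100$ evaluations has error at least $\delta/C$ for some such $A$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $n=\nn(\delta,\e\delta)$.

(i) Divide $[\e,2\e]$ into $\lceil R/\delta\rceil$ equal intervals. By \eqref{tik}, the curve varies by at most $\delta$ on each of them. At every grid point we compute an approximation within $2\delta$, starting from the preceding one. By \eqref{onepoint}, the first approximation costs $Cn\log(2+R/\delta)$ evaluations and each later one costs $Cn$. We return the piecewise constant interpolation.

(ii) Put $\rho=\delta/\sqrt n$. Concavity gives $\omega(\delta)\ge\e\delta$, so $\omega(\rho)=\e n\rho$. Choose $m=\lfloor R/(25\delta)\rfloor$ disjoint intervals $(\xi_j-\delta,\xi_j+\delta)$ inside $[R/9,R/5]$. Take the operator \eqref{clock} with
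\[
D=R,\qquad b=\lceil n\rceil,\qquad\varphi_j(\xi)=(\delta-|\xi-\xi_j|)_+/\sqrt n .
\]
It belongs to $\Mo$ and vanishes at $Re_0$.

The clock coordinate of $x_\mu$ is $R\e/(\e+4\mu)$. It equals $\xi_j$ for some $\mu_j\in[\e,2\e]$. Put $\zeta=4\mu_j/(\e n)\le8/n$. We claim that
\[
x_{\mu_j}=\xi_je_0+\sum_{l=1}^b\rho(1+\zeta)^{-l}e_{jl}.
\]
At this point the entries $r_{jl}=\rho-x_{jl}$ increase with $l$ and lie in $(0,\rho)$, while the other rows of $r$ vanish. Hence $\tau=0$ and $\lambda_{jl}=\zeta x_{jl}$, which gives $Ax+\mu_jx=0$. In particular, each coordinate of $x_{\mu_j}$ in row $j$ is at least $e^{-16}\rho$.

Choose the hidden vectors orthogonal to $z_{\mu_1},\dots,z_{\mu_m}$. Since $N/100\le mb/2$, some row $j$ contains at least $b/2$ hidden vectors. For this row,
\[
\|z_{\mu_j}-x_{\mu_j}\|\ge e^{-16}\rho\sqrt{b/2}\ge\delta/C .\qedhere
\]
\end{proof}

\section{Complexity analysis for trajectories}

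For $A\in\Mo$ and $u_0\in\Hs$, the problem
\begin{equation}\label{flow}
\dot u(t)+Au(t)=0,\qquad u(0)=u_0,
\end{equation}
has a unique solution on $[0,+\infty)$, and $t\mapsto\|Au(t)\|$ is nonincreasing \cite[Theorem 3.1]{Bre}. In this section $A$ need not have a zero.

Let $(\vartheta_k)_{k\ge1}=(\frac12,\frac14,\frac34,\frac18,\dots)$ be the van der Corput sequence: if $k=\sum_ik_i2^i$ in base two, then $\vartheta_k=\sum_ik_i2^{-i-1}$. Put
\[
\kappa_k=2\sqrt{\vartheta_k(1-\vartheta_k)},\qquad t_k=4\sum_{j=1}^k\kappa_j,\qquad
K(\kappa)=\begin{pmatrix}\kappa&\kappa+1\\ \kappa-1&\kappa\end{pmatrix}.
\]
After a rescaling of time, we approximate $u(t_k)$ by the following two-stage scheme.

\begin{mdframed}
Set $x_0=u_0$. For $k\ge1$ find $y=(y_1,y_2)$ and $g=(g_1,g_2)$ in $\Hs^2$ by the procedure of Lemma \ref{leminner}, and define $x_k$, so that
\begin{equation}\label{scheme}
y=(x_{k-1},x_{k-1})-K(\kappa_k)g,\qquad x_k=x_{k-1}-2\kappa_k(g_1+g_2).
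\end{equation}
\end{mdframed}

With $g_i=Ay_i$, this would be an implicit Runge--Kutta step with stability function
\[
R_\kappa(z)=\frac{1+2\kappa z+z^2}{1-2\kappa z+z^2}.
\]
The parameters $\kappa_k$ are distributed so that the phase errors of these steps do not accumulate.

\begin{lemma}\label{lempar}
For all $k\ge1$ we have $\kappa_k\ge k^{-1/2}$, $\sum_{j\le k}\kappa_j^{-1}\le\pi k$ and $|t_k-\pi k|\le C$. Moreover,
\[
P_k(z):=\prod_{j=1}^k\frac{e^{4\kappa_jz}}{R_{\kappa_j}(z)}\quad\text{satisfies}\quad|P_k(z)|\le C\quad\text{for all complex }z\text{ with }|z|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $M$ be the least power of two greater than $k$, so that $M\le2k$. The numbers $\vartheta_1,\dots,\vartheta_k$ are distinct points of the form $i/M$ with $0<i<M$. This gives $\kappa_k^2\ge1/k$. The function $1/(2\sqrt{\vartheta(1-\vartheta)})$ is convex on $(0,1)$ and has integral $\pi/2$, so $\sum_{j\le k}\kappa_j^{-1}\le\pi M/2\le\pi k$.

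We next show that, for complex valued $G\in C^2[0,1]$,
\begin{equation}\label{equi}
\Big|\sum_{j=1}^kG(\kappa_j)-k\int_0^{\pi/2}G(\cos v)\cos v\,dv\Big|\le C\|G\|_{C^2}.
\end{equation}
Assume that $\|G\|_{C^2}\le1$. The function $f(\vartheta)=G(2\sqrt{\vartheta(1-\vartheta)})$ satisfies $f(0)=f(1)$, and its mean is the integral in \eqref{equi}. With $d=\min\{\vartheta,1-\vartheta\}$, we have $|f'|\le Cd^{-1/2}$ and $|f''|\le Cd^{-3/2}$. Integrating by parts once on $[0,1]$, and once more on the set $\{d\ge1/(2|m|)\}$, we get $|\hat f(m)|\le C|m|^{-3/2}$ for $m\neq0$.

Put $\vartheta_0=0$. The indices $0,\dots,k$ split into dyadic blocks of pairwise different lengths $2^i$. On such a block the points $\vartheta_j$ form a translate of the uniform grid of mesh $2^{-i}$. The block therefore contributes an error of at most $2^i\sum_{m\ne0}|\hat f(2^im)|\le C2^{-i/2}$. Summation over $i$ proves \eqref{equi}.

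The choice $G(\kappa)=4\kappa$ gives the estimate for $t_k$. For $|z|\le1/2$ take $G(\kappa)=4\kappa z-\log R_\kappa(z)$. Its $C^2$ norm is bounded, because $|1\pm2\kappa z+z^2|\ge1/4$. Furthermore,
\[
G(\cos v)=-4\sum_{i=3,5,\dots}\frac{\cos(iv)}{i}\,z^i,\qquad\int_0^{\pi/2}\cos(iv)\cos v\,dv=0\quad(i=3,5,\dots).
\]
Hence \eqref{equi} gives $|\log P_k(z)|\le C$.
\end{proof}

Forward steps cannot solve the implicit stage equations exactly. We keep the linear relation in \eqref{scheme} exact and relax the relation $g_i=Ay_i$ instead. The point of the next lemma is that the resulting loss of monotonicity is quadratic in $\rho$.

\begin{lemma}\label{leminner}
Let $A$ be continuous and monotone, with $\|Ax-Ax'\|\le\max\{\|x-x'\|,\rho\}$ for all $x,x'$, and let $0<\rho\le\delta$. Given $x\in\Hs$ and $\kappa\in(0,1]$, finitely many evaluations produce $y,g\in\Hs^2$ with $y=(x,x)-K(\kappa)g$ such that, for $i=1,2$ and all $w$ with $\|Aw\|\le\delta$,
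\begin{equation}\label{inner}
\la y_i-w,g_i-Aw\ra\ge-\frac{C\rho^2}{\kappa},\qquad\|y_i-w\|\le\frac C\kappa\big(\|x-w\|+\delta\big).
\end{equation}
The number of evaluations is at most $C\kappa^{-1}\log\big(2+\frac{\|Ax\|+\delta}{\kappa\rho}\big)$.
\end{lemma}

\begin{proof}
Write $K=K(\kappa)$ and equip $\Hs^2$ with the norm $\|y\|^2=\|y_1\|^2+(1+\kappa)\|y_2\|^2$. In the corresponding metric of $\R^2$, both $K$ and $K^{-1}$ have squared Frobenius norm $2+\kappa^2+\kappa^3$. Their operator norms are thus at most $2$. Also,
\[
\la K^{-1}y,y\ra=\kappa\big(\|y\|^2-(1+\kappa)\la y_1,y_2\ra\big)\ge\frac\kappa4\|y\|^2 .
\]
Consequently
\[
F(y)=K^{-1}\big(y-(x,x)\big)+(Ay_1,Ay_2)
\]
satisfies the assumptions of Lemma \ref{EG} with $\mu=\kappa/4$ and $L=4$. Here $\theta=\kappa/32$ and $r=\rho\sqrt{8/\kappa}$. For every $w\in\Hs$, the zero $z^*$ of $F$ satisfies
\begin{equation}\label{stage}
\|z^*-(w,w)\|\le\frac4\kappa\|F(w,w)\|\le\frac C\kappa\big(\|x-w\|+\|Aw\|\big).
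\end{equation}

Using \eqref{stage} with $w=x$ as the initial bound, we first compute by Lemma \ref{EG} a point $z_0$ within $2r$ of $z^*$. We then continue the iteration, but follow each step by an expansion about $z_0$:
\[
z_{l+1}=z_0+\chi\,(\mathcal Tz_l-z_0),\qquad\chi=1+\theta/4 .
\]
If $\|z_l-z^*\|\le4r$, then \eqref{egc} gives $\|\mathcal Tz_l-z^*\|\le4r(1-15\theta/32)$, and so
\[
\|z_{l+1}-z^*\|\le4r\Big(1+\frac\theta4\Big)\Big(1-\frac{15\theta}{32}\Big)+\frac{\theta r}2\le4r .
\]
Thus all $z_l$ lie within $4r$ of $z^*$, and the intermediate points $p_l=z_l-F(z_l)/8$ lie within $6r$ of $z^*$. The recursion reads $\chi^{-1}(z_{l+1}-z_0)=z_l-z_0-F(p_l)/8$, which telescopes to
\[
\sum_{l<m}\chi^{-l}F(p_l)=-8\chi^{-m}(z_m-z_0).
\]

Let $\bar p$ and $g$ be the averages of $p_l$ and $(Ap_{l,1},Ap_{l,2})$ over $0\le l<m$, with weights $a_l$ proportional to $\chi^{-l}$. Put $y=(x,x)-Kg$. Then $\bar p-y=K\sum_la_lF(p_l)$, so $\|\bar p-y\|\le96\chi^{-m}r$. We stop at the first $m\ge1$ with
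\[
\chi^{-m}r\,(\|g\|+\delta)\le\rho^2 .
\]
By \eqref{stage}, $\|g\|\le C(\|Ax\|+\delta)/\kappa$ for every $m$. Both phases therefore respect the stated bound on the number of evaluations.

Averaging the monotonicity inequalities for the pairs $(p_{l,i},w)$ gives
\[
\la\bar p_i-w,g_i-Aw\ra\ge-\sum_la_l\la p_{l,i}-\bar p_i,Ap_{l,i}-g_i\ra\ge-(12r)^2 .
\]
Replacing $\bar p_i$ by $y_i$ changes the left-hand side by at most $96\rho^2$. This proves the first inequality in \eqref{inner}. The second follows from \eqref{stage} and $\|y-z^*\|\le102r$.
\end{proof}

\begin{theorem}\label{thmflow}
Let $T,V>0$ and $u_0\in\Hs$, and consider the operators $A\in\Mo$ with $\|Au_0\|\le V$. For $0<\delta\le VT$ put
\[
N=\Big\lceil\frac{VT}\delta+\nn\Big(\delta,\frac\delta T\Big)\Big\rceil .
\]
Then the following statements hold.
\begin{itemize}
\item[(i)] There is a forward method which, for every such $A$, uses at most $CN\log N$ evaluations and approximates the solution of \eqref{flow} within $C\delta$, uniformly on $[0,T]$.
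\item[(ii)] Assume that $\dim\Hs=\infty$ and $V\le\omega(VT)$. Every forward method with at most $N/200$ evaluations returns, for some such $A$, a point at distance at least $\delta/C$ from $u(T)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Replace $A$ by $(T/N)A$, so that the time interval becomes $[0,N]$, and put $\rho=\delta/\sqrt N$. By \eqref{almostlip}, the new operator satisfies the assumption of Lemma \ref{leminner}. We extend $u$ by $u(t)=u_0$ for $t<0$. Then $u$ is $\delta$-Lipschitz on $\R$ and $\|Au(t)\|\le\delta$ for all $t$. We run \eqref{scheme} until $t_k\ge N$, which takes at most $CN$ steps.

We will compare $x_k$ with the whole trajectory through an energy
\[
E_k=\int_\R\phi_k(t)\,\|x_k-u(t)\|^2\,dt,
\]
where $\phi_k$ is a probability density concentrated near $t_k$.

\emph{Construction of the densities.} Take a Schwartz probability density whose Fourier transform is supported in $[-1/2,1/2]$. Its derivatives of all orders are uniformly bounded in $L^1((1+|t|)^4dt)$. Convolving it with a suitable multiple of $(1+t^2)^{-2}$, we obtain a probability density $\phi$ with
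\[
C^{-1}(1+t^2)^{-2}\le\phi(t)\le C(1+t^2)^{-2},\qquad|\phi^{(i)}|\le C\phi\quad\text{for all }i\ge0 .
\]
Let $\phi_0=H^{-1}\phi(\cdot/H)$, where $H>2$ is to be chosen. Consider a real power series $\Phi(z)=1+\sum_{i\ge1}\Phi_iz^i$ that is bounded by $C$ on $|z|\le1/2$, and put $\Phi(\partial)\phi_0=\phi_0+\sum_i\Phi_i\phi_0^{(i)}$. Cauchy's estimates give
\[
|\Phi(\partial)\phi_0-\phi_0|\le C\sum_{i\ge1}(2/H)^i\,\phi_0\le\tfrac12\phi_0
\]
once $H$ is a large absolute constant. Thus $\Phi(\partial)\phi_0$ is a probability density comparable to $\phi_0$, and its derivative is bounded by $C\phi_0$. By absolute convergence this calculus is multiplicative, and $e^{a\partial}$ acts as the shift $t\mapsto t+a$.

By Lemma \ref{lempar}, one choice of $H$ makes all the functions
\[
\phi_k=\big(P_k(\partial)\phi_0\big)(\cdot-t_k),\qquad
\phi_{k,1}=\frac{1-\partial}{1-2\kappa_k\partial+\partial^2}\,\phi_k,\qquad
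\phi_{k,2}=\frac{1+\partial}{1-2\kappa_k\partial+\partial^2}\,\phi_k
\]
probability densities comparable to $(1+(t-t_k)^2)^{-2}$, uniformly in $k$. Their second moments about $t_k$ are bounded. Hence
\begin{equation}\label{Eerr}
E_0\le C\delta^2,\qquad\|x_k-u(t_k)\|\le\sqrt{E_k}+C\delta .
\end{equation}
Write $\kappa=\kappa_k$ and $K=K(\kappa)$. A direct computation with the symbols yields
\begin{equation}\label{adj}
\phi_{k,j}-\phi_k=\sum_iK_{ij}\,\phi_{k,i}'\quad(j=1,2),\qquad\phi_{k-1}-\phi_k=2\kappa\sum_i\phi_{k,i}' .
\end{equation}

\emph{The energy identity.} All entries of $K+K^\top$ equal $2\kappa$. So \eqref{scheme} gives, for every $w\in\Hs$,
\begin{equation}\label{alg}
\|x_{k-1}-w\|^2-\|x_k-w\|^2=4\kappa\sum_j\la g_j,y_j-w\ra .
\end{equation}
We now integrate by parts, expand $y_i=x_{k-1}-\sum_jK_{ij}g_j$, and apply \eqref{adj}. Using that $\phi_{k,i}'$ and $\phi_{k,j}-\phi_k$ have integral zero, we find
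\begin{align*}
4\kappa\sum_i\int\phi_{k,i}\la y_i-u,\dot u\ra&=2\kappa\sum_i\int\phi_{k,i}'\,\|y_i-u\|^2\\
&=\int(\phi_{k-1}-\phi_k)\|x_{k-1}-u\|^2-4\kappa\sum_j\int(\phi_{k,j}-\phi_k)\la g_j,y_j-u\ra .
\end{align*}
Combining this with \eqref{alg}, taken at $w=u(t)$ and integrated against $\phi_k$, we arrive at
\begin{equation}\label{energy}
E_{k-1}-E_k=4\kappa_k\sum_{i=1}^2\int_\R\phi_{k,i}(t)\,\big\la y_i-u(t),\,g_i+\dot u(t)\big\ra\,dt .
\end{equation}

\emph{Error and cost.} For $t>0$ we have $\dot u=-Au$. By \eqref{inner}, the scalar product in \eqref{energy} is then at least $-C\rho^2/\kappa_k$. For $t<0$ we have $\dot u=0$, and we lose in addition at most
\[
\delta\|y_i-u_0\|\le\frac{C\delta}{\kappa_k}\big(\|x_{k-1}-u_0\|+\delta\big)\le\frac{C\delta}{\kappa_k}\big(\sqrt{E_{k-1}}+k\delta\big).
\]
The mass of $\phi_{k,i}$ on $(-\infty,0)$ is at most $Ck^{-3}$. Therefore
\begin{equation}\label{rec}
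E_k+\delta^2\le(1+Ck^{-2})(E_{k-1}+\delta^2)+C\rho^2 .
\end{equation}
For $k\le CN$ this gives $E_k\le C(\delta^2+N\rho^2)\le C\delta^2$. By \eqref{Eerr}, the piecewise constant interpolation of the points $x_k$ has error at most $C\delta$.

It also follows that $\|Ax_k\|\le C\delta$. By Lemmas \ref{lempar} and \ref{leminner}, the total number of evaluations is at most $C\log N\sum_{k\le CN}\kappa_k^{-1}\le CN\log N$.

(ii) We may assume that $u_0=0$. Let $k\le N/200$ be the number of evaluations, and put $n=\nn(\delta,\delta/T)$.

\emph{Case $n\le64VT/\delta$.} Let $D=VT$, and run the method on $Ax=(\bar\xi-D)e_0/(4T)$, where $\bar\xi$ is the projection of $\xi$ onto $[0,D]$. Let $f(\xi)$ be the distance from $\xi$ to the set formed by $(-\infty,0]$, $[D/8,+\infty)$ and the $e_0$-coordinates of the queries. The operator
\[
\tilde Ax=Ax-\frac{f(\xi)}{4T}\,e_0
\]
gives the same answers. Both operators are monotone, and their increments are at most $\min\{\|\Delta x\|,D\}/(2T)$. So both belong to $\Mo$, and both have norm $V/4$ at the origin.

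The first trajectory is $D(1-e^{-t/(4T)})e_0$, and it passes $De_0/8$ before time $T$. The second one passes this point earlier, by the amount
\[
h=4T\int_0^{D/8}\frac{f(\xi)\,d\xi}{(D-\xi)(D-\xi+f(\xi))}\ge\frac{4T}{D^2}\int_0^{D/8}f(\xi)\,d\xi\ge\frac T{64(k+1)} .
\]
At time $T$ the two trajectories differ by $De^{-1/4}(1-e^{-h/(4T)})\ge D/(C(k+1))\ge\delta/C$. The common output misses one of them by at least half of this distance.

\emph{Case $n>64VT/\delta$.} Now $n>64$ and $k\le n/64$. Take the operator \eqref{clock} with a single row and
\[
b=\lfloor n/16\rfloor,\qquad\e=1/T,\qquad D=\delta,\qquad\rho=\delta/\sqrt n,\qquad\varphi(\xi)=\bar\xi/\sqrt n .
\]
Since $n>1$, we have $\omega(\delta)>\e\delta$ and $\omega(\rho)=\e n\rho$. Thus $A\in\Mo$, and $\|A0\|=\delta/(4T)\le V$.

The clock coordinate of the trajectory is $\xi(t)=\delta(1-e^{-t/(4T)})$. Let $\Gamma_l$ be a sum of $l$ independent exponential variables of mean $4T/n$, with $\Gamma_0=0$, and set
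\[
v_l(t)=\frac1{\sqrt n}\,\mathbb E\,\xi\big((t-\Gamma_l)_+\big).
\]
Then $\rho>v_0\ge v_1\ge\dots\ge0$, $v_l(0)=0$, and $\dot v_l=\frac n{4T}(v_{l-1}-v_l)$ for $l\ge1$. At the point with coordinates $\xi(t),v_1(t),\dots,v_b(t)$, formula \eqref{runmax} gives $\lambda_l=v_{l-1}-v_l$. This point is therefore $u(t)$.

For $l\le b$ we have $\mathbb E\,\Gamma_l\le T/4$, so Markov's inequality gives $v_l(T)\ge\frac12(1-e^{-1/8})\rho$. At least $b-k\ge n/64$ vectors are hidden. The error is thus at least $\rho\sqrt n/C=\delta/C$.
\end{proof}

\section{Application to second order systems with Tikhonov regularization}\label{secappl}

In this section we return to \eqref{DS}, with arbitrary positive parameters and initial data $x(t_0)=u_0$, $\dot x(t_0)=v_0$ at a time $t_0>0$. Put
\[
b(t)=\frac{1-\gamma t^{-s}-q\beta t^{q-1}}{\beta t^q},\qquad a(t)=\frac\alpha{t^q}-b(t),\qquad w=\dot x+\beta t^qA(x)+ax .
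\]
Differentiation shows that every strong solution of \eqref{DS} satisfies
\begin{equation}\label{first}
\begin{cases}
\dot x+\beta t^qA(x)+ax-w=0,\\
\dot w+bw+(\e-ab-\dot a)x=0 .
\end{cases}
\end{equation}
The converse holds whenever $t\mapsto A(x(t))$ is locally absolutely continuous. System \eqref{first} is meaningful without that assumption, and we take it as the definition of the trajectory.

\begin{theorem}\label{thmDS}
Let $A\in\Mo$ and $\bar t>t_0$. System \eqref{first} has a unique solution on $[t_0,\bar t\,]$ with the given initial data. As $\delta\to0$, a forward method approximates it within $\delta$, uniformly on this interval, with
\[
\mathcal O(N_\delta\log N_\delta)\ \text{ evaluations of }A,\qquad N_\delta=\delta^{-1}+\nn(\delta,\delta).
\]
The method and the implied constant depend only on $\omega$, the parameters, the interval, and a bound for $\|u_0\|$, $\|v_0\|$ and $\|Au_0\|$.
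\end{theorem}

\begin{proof}
In this proof $C$ may depend on the quantities listed in the statement. In the time $\sigma=\beta t^{1+q}/(1+q)$, the pair $z=(x,w)$ solves
\[
z'+(Ax,0)+M(\sigma)z=0,
\]
where $M$ is a smooth $2\times2$ matrix function. Extend $M$ from the given interval to a Lipschitz function on $\R$ with compact support. By monotonicity and Gronwall's inequality, $z$ stays in a ball about the origin determined by the data. The same estimate holds if $M(\sigma)z$ is replaced by $M(\sigma)\Pi z$, where $\Pi$ is the projection onto that ball.

Treating $\sigma$ as a state variable, we thus obtain an equivalent autonomous flow, governed by
\[
B(\sigma,z)=\big(-1,\ (Ax,0)+M(\sigma)\Pi z\big).
\]
The added terms are bounded and Lipschitz. So $B$ has modulus $C\omega$, and $B+C\id$ is maximally monotone. The flow exists and is unique, and its speed is bounded on bounded intervals \cite[Theorem 3.17]{Bre}. Once $\sigma$ has left the support of $M$, the speed is nonincreasing. It is therefore at most $C$ for all times.

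We repeat the proof of Theorem \ref{thmflow}(i) for $B$. By \eqref{scal}, the number $N$ of that theorem is at most $CN_\delta$. After the rescaling, $B+(C/N)\id$ is monotone. Two points in the argument change.

First, the operator $F$ of Lemma \ref{leminner} is now $(\kappa/4-C/N)$-strongly monotone. Since $\kappa_k\ge(CN)^{-1/2}$, for large $N$ we may use $\mu=\kappa/8$. This affects only constants.

Second, the averaged monotonicity inequality has the additional error
\[
\frac CN\sum_la_l\|p_{l,i}-w\|^2\le\frac C{N\kappa^2}\big(\|x-w\|+\delta\big)^2,
\]
in the notation of that lemma and by \eqref{stage}. As $\phi_{k,i}\le C\phi_{k-1}$, the factor in \eqref{rec} becomes $1+Ck^{-2}+C/(N\kappa_k)$. By Lemma \ref{lempar}, the product of these factors over $k\le CN$ is bounded. The error is again at most $C\delta$, and the count of evaluations is unchanged. Replacing $\delta$ by $\delta/C$ and using \eqref{scal} completes the proof.
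\end{proof}

\begin{remark}
Let $\omega(r)=Lr$ and $\e\le L$, so that $\nn(\delta,\e\delta)=L/\e$. With $T=1/\e$ and $R=VT$, a trajectory costs $L/\e+R/\delta$ evaluations up to a logarithm, whereas the Tikhonov curve costs $(L/\e)(R/\delta)$.

This accounts for the first exponent in \eqref{track}. Let $q+s<1$, and suppose that a discretization of \eqref{DS} has used $k=\mathcal O(t^{1+q})$ evaluations by time $t$, that is, a bounded number per unit of $\sigma$. By Theorem \ref{thmcurve}(ii), in infinite dimension and for large $t$, its worst-case tracking error over the parameter range $[\e(t),2\e(t)]$ is at least a constant multiple of
\[
\frac{LR}{\e(t)\,t^{1+q}}=\frac{LR}{c}\,t^{q+s-1}.
\]
The operator that attains this error may depend on $t$.
\end{remark}

\begin{remark}
Take $\omega(r)=Lr^\nu$ and $\psi(r)=\mu r^p$, with $0<\nu\le1\le p$. Fix all other data, subject to the size conditions, and let $\delta\to0$. Theorems \ref{thmmin}, \ref{thmcurve} and \ref{thmflow} then give the costs
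\[
\delta^{-\frac{2(1+2p-\nu)}{1+\nu}},\qquad\delta^{-\frac{3-\nu}{1+\nu}},\qquad\delta^{-1}+\delta^{-\frac{2(1-\nu)}{1+\nu}},
\]
the last one up to a logarithm. Its two terms balance at $\nu=1/3$. We have not decided whether that logarithm is necessary. Our lower bounds are proved for deterministic methods, and our algorithms use $\omega$ and, in Theorem \ref{thmmin}, also $\psi$.
\end{remark}

\end{document}
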